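# The Cost of an Insufficient Discriminator: A Universal Learning Curve for PairGAN-Z

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise discriminator leaves an aligned generator at rest. If its operator has negative eigenvalues, however, it repels generators that are only nearly aligned. We ask what it costs to train these eigenvalues away, and answer the question for the function-space gradient flow of PairGAN-Z. For every $\gamma>0$, the error $\|q_t-p\|$ lies in $L_{1+\gamma}(0,\infty)$ exactly when the negative eigenvalues excited by the initial error are $\gamma$-summable. If they are separated and decay like $-Lj^{-a}$, the error follows the law $c\,t^{-a/(a+1)}$ in time-averaged mean square, with an explicit constant $c=c(a,L)$. This holds whenever the initial error has subexponential coefficients. The law does not otherwise depend on the target, and it persists however close to alignment the generator starts. A positive semidefinite initialization instead gives error $O(1/t)$ for every target.

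## 1. Introduction

Tong, Garipov and Jaakkola (2020) proposed to align a generator $q$ with a target $p$ through the loss $\langle p-q,A(p-q)\rangle$, where the operator $A$ represents a discriminator acting on pairs. Alignment is stationary for every $A$. Their local convergence theorem needs a *sufficient* discriminator, one that is positive in all directions available to the generator. For the zero-sum game PairGAN-Z on a finite space, they suggest that training eventually makes $A$ positive definite.

We ask what happens to the generator in the meantime. Consider a space with two points. After rescaling, the error $\varepsilon$ and the discriminator $A$ are scalars, and gradient flow reads $\dot\varepsilon=-A\varepsilon$, $\dot A=\varepsilon^2$. For $\varepsilon_0\neq0$ the solution is

$$
|\varepsilon_t|=h\operatorname{sech}h(t-t_0),\qquad A_t=h\tanh h(t-t_0),\qquad h^2=A_0^2+\varepsilon_0^2 .
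$$

If $A_0=-\lambda<0$, the error rises above $\lambda$ before it decays, however small it was initially. The discriminator learns only from the generator's error, so it must first create one.

On a continuous space, a kernel may have infinitely many negative eigenvalues. The corresponding bursts overlap and interact nonlinearly. We show that they merge into a power law determined by the initial discriminator.

Our results are as follows.

1. In Section 4, we find a conserved operator for PairGAN-Z. We identify the negative eigenvalues of the discriminator with the bound states of a Schrödinger operator built from the learning curve.
2. In Section 5.1, we prove dimension-free upper and lower bounds on the accumulated error, for every compact initial discriminator.
3. In Section 5.2, we prove the main result: an exact scaling law, with a necessary and sufficient condition on the initial error.
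4. In Section 6, we compute the law for the distance kernel and for a random initialization.

Proofs are deferred to the appendices.

## 2. Related work

Mescheder et al. (2018) analyze GAN training near equilibrium, and Tong et al. (2020) adapt that analysis to pairwise discriminators. Yang and E (2021) study a function-space model with a unary discriminator. Their rates depend on the regularity of the initial error relative to a kernel. We know of no earlier rate for PairGAN-Z in infinite dimension.

Our learning curves turn out to be reflectionless potentials. Marchenko (1991) parametrized these by compactly supported measures and used the Riccati equation to follow the measures under translation; see Hur, McBride and Remling (2014, Theorem 4.1). Proposition 4.2 recognizes that known structure in PairGAN-Z. Mykytyuk and Sushchyk (2024) also relate such potentials to an operator Riccati equation. Gesztesy et al. (1992) and Hryniv et al. (2020) construct infinite-soliton potentials and treat the integrable ones.

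The closest precedent for Theorem 5.2 is Novokshenov (1992), which we know only from its abstract. It constructs slowly decaying reflectionless potentials by Bäcklund transformations and derives their asymptotics by Poisson summation. Our theorem starts from leading-order information on the half-line eigenvalues, and characterizes the norming constants for which the law holds.

For general attractive potentials, the lower bound in Theorem 5.1 is the Lieb–Thirring inequality when $\gamma\ge1$ (Lieb and Thirring, 1976; Weidl, 1996). Damanik and Remling (2004, Theorem 1.8) prove the reverse inequality, with Neumann conditions, when $\gamma\le1$. For learning curves we obtain both directions for all $\gamma>0$.

The constrained energy method in Appendix D follows Lax and Levermore (1983), Rakhmanov (1996), and Dragnev and Saff (1997). Averaged convergence under a subexponential condition on a measure has an analogue for Jacobi matrices (Simon, 2009).

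## 3. Background

**The flow.** Let $\mathcal X$ be a finite set or a compact subset of Euclidean space. Let $W\subset L_2(\mathcal X)$ be the space of real functions with zero integral, and let $P$ be the orthogonal projection onto $W$. While the constraint $q\ge0$ is inactive, the continuous-time version of the PairGAN-Z updates is

$$
\dot q=-2\alpha P\mathsf A(q-p),\qquad \dot{\mathsf A}=\beta(q-p)(q-p)^T .
$$

Setting $A=2\alpha P\mathsf AP$ and $\varepsilon=\sqrt{2\alpha\beta}\,(q-p)$ gives

$$
\dot\varepsilon_t=-A_t\varepsilon_t,\qquad \dot A_t=\varepsilon_t\varepsilon_t^T. \tag{1}
$$

All our results concern (1). We assume that $A_0$ is compact and self-adjoint and that $\varepsilon_0\ne0$. The *learning curve* is $r(t)=\|\varepsilon_t\|$, and we write $u=r^2$.

**The visible spectrum.** Let $V$ be the closed span of the vectors $A_0^i\varepsilon_0$, $i\ge0$. Training changes nothing on $V^\perp$, so all spectral statements refer to restrictions to $V$.

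Let $-\lambda_1<-\lambda_2<\cdots$ be the negative eigenvalues of $A_0$ on $V$. These are the distinct negative eigenvalues whose eigenspaces are not orthogonal to $\varepsilon_0$. Let $w_j>0$ be the squared norm of the corresponding component of $\varepsilon_0$.

For $\lambda>0$, let $N_t(\lambda)$ count the eigenvalues of $A_t$ below $-\lambda$, and put $N=N_0$. Let $\ell_t$ be the norm of the negative part of $A_t$.

## 4. How does the learning curve encode the discriminator?

**Training conserves an operator.**

**Proposition 4.1.** *The solution of (1) exists for all real $t$, and*

$$
A_t^2+\varepsilon_t\varepsilon_t^T=S^2,\qquad S:=(A_0^2+\varepsilon_0\varepsilon_0^T)^{1/2}.
$$

*If $A_0$ has a square-integrable kernel, then for every $t$ and almost every $x$,*

$$
\varepsilon_t(x)^2\le\varepsilon_0(x)^2+\int A_0(x,y)^2\,dy .
$$

In particular, $q_t$ remains a probability density for all time whenever

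$$
(q_0(x)-p(x))^2+\frac1{2\alpha\beta}\int A_0(x,y)^2\,dy\le p(x)^2\quad\text{a.e.} \tag{2}
$$

**Negative eigenvalues are bound states.** For an interval $I$, let $H_I=-d^2/dt^2-2u(t)$ on $L_2(I)$, with Dirichlet boundary conditions. Let $\varphi(k,t)$ solve

$$
\ddot y=(k^2-2u)y \tag{3}
$$

with $\varphi(k,0)=0$ and $\dot\varphi(k,0)=1$.

**Proposition 4.2.** *The negative spectrum of $H_{(0,\infty)}$ consists exactly of the simple eigenvalues $-\lambda_j^2$. Moreover,*

$$
\int_0^\infty\varphi(\lambda_j,t)^2\,dt=\frac1{2\lambda_jw_j}.
$$

The learning curve must therefore stay large enough, for long enough, to support one bound state for each negative eigenvalue.

## 5. Learning curves of PairGAN-Z

### 5.1 The accumulated error

**Theorem 5.1.** *For every $\gamma>0$ there are positive constants $c_\gamma,C_\gamma$, depending only on $\gamma$, such that*

$$
c_\gamma\sum_j\lambda_j^\gamma\ \le\ \int_0^\infty\|\varepsilon_t\|^{1+\gamma}\,dt\ \le\ C_\gamma\Big(\|\varepsilon_0\|^\gamma+\sum_j\lambda_j^\gamma\Big).
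$$

*Furthermore:*

1. *$\varepsilon_t\to0$, and $A_t\to S$ in operator norm on $V$.*
2. *If there are infinitely many $\lambda_j$, then $A_t$ has infinitely many negative eigenvalues at every time $t\ge0$.*
3. *If there are none, then $\|\varepsilon_t\|\le\pi/(\sqrt2\,t)$ for all $t>0$.*

The operator $S$ is injective on $V$. On a finite space, the discriminator therefore becomes positive definite on $V$ in finite time. Part 2 shows that this picture can fail in function space.

### 5.2 The scaling law

An exact constant requires a mild condition against clustering of eigenvalues.

**Definition 5.1.** The sequence $(\lambda_j)$ is *separated* if

$$
\lim_{\delta\downarrow0}\limsup_{j\to\infty}\frac{\Sigma_j(\delta)}j=0,
\qquad
\Sigma_j(\delta):=\sum_{i\ne j}\log_+\frac{\delta\lambda_j}{|\lambda_i-\lambda_j|}.
$$

For power-law sequences, it suffices that $\lambda_j-\lambda_{j+1}\ge c\lambda_j/j$ (Appendix E).

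**Theorem 5.2.** *Suppose that $(\lambda_j)$ is separated and $\lambda_j\sim Lj^{-a}$, where $a,L>0$. With $\mathrm B$ denoting the beta function, put*

$$
b=\frac a{a+1},\qquad
\Lambda=\left(\frac{2\pi L^{1/a}}{\mathrm B\big(\frac1{2a},\frac12\big)}\right)^{b}.
$$

*If $\log w_j=o(j)$, then:*

**(i)** *the discriminator approaches positivity at the exact rate $\ell_t\sim\Lambda t^{-b}$;*

**(ii)** *the function $t^b\|\varepsilon_t\|$ is bounded on $(0,\infty)$, and*

$$
\lim_{T\to\infty}\frac1T\int_0^T\Big(t^b\|\varepsilon_t\|-\frac\Lambda{\sqrt2}\Big)^2dt=0 .
$$

*Conversely, (i) and (ii) together imply $\log w_j=o(j)$.*

No decay rate is assumed for the positive eigenvalues. The condition on $w_j$ admits every polynomial and stretched-exponential decay, and it is unchanged when $\varepsilon_0$ is multiplied by a nonzero constant. Within this class, neither a smoother target nor a better initial generator improves the leading term.

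Here is a heuristic for the exponent. The $j$-th burst has height about $j^{-a}$ and lasts about $j^a$. If the bursts follow one another without pauses, it occurs at time $t\asymp j^{a+1}$. The main work in the proof is to show that the bursts are packed as densely as possible, and that this forces the rescaled curve to stop oscillating.

## 6. Examples

**The distance kernel.** Let $\mathcal X=[0,1]$ and $2\alpha=\beta=1$. Take $q_0=1$ and $p(x)=1+c(x^2-\frac13)$, where $0<|c|\le\frac12$. We initialize with multiples of $|x-y|$, the function used in the toy example of Tong et al. Condition (2) holds in all three trained cases.

| Initial kernel | Discriminator | $\lVert q_t-p\rVert$ |
|---|---|---|
| $-\lvert x-y\rvert$ (energy distance) | frozen | $\asymp\lvert c\rvert\,t^{-3/4}$ |
| $-\lvert x-y\rvert$ | trained | $\le\pi/(\sqrt2\,t)$ |
| $0$ | trained | $h\operatorname{sech}(ht)$, with $h=\lVert q_0-p\rVert$ |
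| $+\lvert x-y\rvert$ | trained | $\sqrt2\,\mathrm B(\frac14,\frac12)^{-2/3}\,t^{-2/3}$, in the sense of (ii) |

The last constant is approximately $0.4685$ for every $c\neq0$. At $c=0$, the error is identically zero.

**Random signs.** Let $e_i(x)=\sqrt2\cos(\pi ix)$ and $A_0=\sum_i\pm i^{-a}e_ie_i^T$, with independent fair signs. For the same $p$ and $q_0$, Theorem 5.2 applies to (1) almost surely, with $L=2^{-a}$. The leading term of the learning curve is deterministic.

## 7. Conclusion and future work

An insufficient discriminator does not prevent the flow (1) from converging, but it can dictate the rate forever. This favors zero or positive semidefinite initializations.

Our analysis uses continuous time, population gradients, non-parametric players, and an inactive positivity constraint. We do not claim pointwise convergence of $t^b\|\varepsilon_t\|$. It remains to determine whether the law survives finite step sizes and sampling noise, and what replaces it when the $w_j$ decay exponentially.

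## Appendix A. Proof of Proposition 4.1

By (1), the derivatives of $A^2$ and $\varepsilon\varepsilon^T$ are $\pm(A\varepsilon\varepsilon^T+\varepsilon\varepsilon^TA)$, so their sum is conserved. Hence $\|A_t\|$ and $r(t)$ are at most $\|S\|$. The vector field is polynomial, so the solution is unique and global.

Extend the operators by zero on constants, and compress the conservation law to $L_2(B)$ for a measurable set $B$. Taking traces shows that $\int_B\big(\varepsilon_t(x)^2+\int A_t(x,y)^2dy\big)dx$ is constant. This gives the pointwise bound. ∎

We record some further facts. Each $A_t$ is compact, $A_t$ increases with $t$, and $\varepsilon_t\ne0$. By uniqueness, the flow stays on $V$. Reversing time shows that $\varepsilon_t$ is cyclic for $A_t$ on $V$, so the eigenvalues there are simple.

Let $\mu_t$ be the spectral measure of $A_t$ at $\varepsilon_t$, with moments $m_i=\langle\varepsilon_t,A_t^i\varepsilon_t\rangle$. Then $m_0=u$, and (1) gives

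$$
\dot u=-2m_1,\qquad \dot m_1=u^2-2m_2,\qquad \dot m_2=2um_1-2m_3. \tag{4}
$$

## Appendix B. Proof of Proposition 4.2

Let $\theta(k,t)$ solve (3) with $\theta(k,0)=1$ and $\dot\theta(k,0)=0$. Both $\theta$ and $\varphi$ are entire in $k$.

We use the following facts for bounded potentials (Teschl, 2014, Chapter 9). For nonreal $E=-k^2$, there is a unique $m(E)$ such that $\theta+m\varphi\in L_2(0,\infty)$. The function $m$ is analytic, and

$$
\|\theta+m\varphi\|^2=\operatorname{Im}m/\operatorname{Im}E. \tag{5}
$$

The measure in its Herglotz representation is the spectral measure of $H_{(0,\infty)}$. It gives mass $\|\varphi\|^{-2}$ to each eigenvalue.

For nonreal $k$ with $\operatorname{Re}k>0$, put $g_t(k)=\int(k+\lambda)^{-1}d\mu_t(\lambda)$. Differentiating the resolvent of $A_t$ gives

$$
\dot g=-2u+2kg-g^2. \tag{6}
$$

Consequently,

$$
f(k,t):=\exp\int_0^t\big(g_\tau(k)-k\big)\,d\tau=\theta(k,t)+\big(g_0(k)-k\big)\varphi(k,t), \tag{7}
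$$

since both expressions solve (3) with the same initial values.

If $\operatorname{Re}k>2\|S\|$, then $|g_t(k)|\le\|S\|$ and $f$ decays exponentially. Thus $m(-k^2)=g_0(k)-k$ for these $k$, and by analyticity for all nonreal $k$ in the right half-plane.

This expression is meromorphic in that half-plane and real on the positive axis. Its only poles are the $\lambda_j$, with residues $w_j$. In the variable $E$, the principal parts are $2\lambda_jw_j/(-\lambda_j^2-E)$. Both assertions follow. ∎

Let $M_T(\lambda)$ count the eigenvalues of $H_{(0,T)}$ below $-\lambda^2$. By Sturm's theorem, it is the number of zeros of $\varphi(\lambda,\cdot)$ in $(0,T)$, and it increases to $N(\lambda)$ as $T\to\infty$.

Restarting the flow at $T$ shows that $N_T(\lambda)$ is the corresponding count for $H_{(T,\infty)}$. A Dirichlet condition at $T$ restricts the form domain by codimension one, so

$$
0\le N(\lambda)-M_T(\lambda)-N_T(\lambda)\le1. \tag{8}
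$$

## Appendix C. Proof of Theorem 5.1

We first show that learning curves have no thin peaks.

**Lemma C.1.** *Let $h=r(t)$ and $0<\eta\le\frac12$. There is an interval $J\subset[t-2\eta/h,\,t+2\eta/h]$ such that $r\ge h/2$ on $J$ and $\int_Jr\ge\eta/2$.*

*Proof.* By (4) and Cauchy–Schwarz,

$$
(\log r)''=-u+2\,\frac{um_2-m_1^2}{u^2}\ge-r^2 .
$$

We use a standard point-selection argument. Start at $t$. Whenever there is a point within distance $\eta/r$ of the current one at which $r$ is more than twice as large, move there. Since $r$ is bounded, this stops at a point $t'$ with $h'=r(t')\ge h$.

We then have $r\le2h'$ on $[t'-\eta/h',t'+\eta/h']$. Summing a geometric series shows that this interval lies within $2\eta/h$ of $t$. Let $J$ be a half of it on which $(\tau-t')\dot r(t')\ge0$. Taylor's formula gives $r\ge h'e^{-2\eta^2}\ge h'/2$ on $J$, and $|J|=\eta/h'$. ∎

**Lemma C.2.** *For all $\lambda,T>0$,*

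$$
\big|\{t\ge1/\lambda:\ r(t)>16\lambda\}\big|\le 4N(\lambda)/\lambda, \tag{9}
$$

$$
M_T(\lambda)\le12\int_0^Tr\,\mathbf 1\{r>\lambda/3\}\,dt. \tag{10}
$$

*Proof.* Take $t$ in the set in (9), and let $y(\tau)=(1-\lambda|\tau-t|)_+$. Lemma C.1 with $\eta=\frac12$ gives an interval $J$ with $\int_Ju\ge r(t)/8>2\lambda$ and $y\ge15/16$ on $J$. Hence

$$
\int\big(\dot y^2+\lambda^2y^2-2uy^2\big)\le\tfrac83\lambda-4\big(\tfrac{15}{16}\big)^2\lambda<0 .
$$

Points at mutual distance at least $2/\lambda$ give test functions with non-overlapping supports. By min–max and Proposition 4.2, there are at most $N(\lambda)$ such points. A maximal family covers the set by intervals of length $4/\lambda$. This proves (9), and shows that the set is empty when $N(\lambda)=0$.

For (10), let $I$ be an interval between consecutive zeros of $\varphi(\lambda,\cdot)$, and let $D(t)$ be the distance to its endpoints. Integration by parts and Hardy's inequality give

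$$
\int_I(2u-\lambda^2)\varphi^2=\int_I\dot\varphi^2\ge\int_I\frac{\varphi^2}{4D^2}.
$$

So some $t\in I$ satisfies $2u(t)\ge\lambda^2+1/(4D(t)^2)$. At this point $r(t)/2>\lambda/3$ and $r(t)D(t)>1/3$. Lemma C.1 with $\eta=\frac16$ gives $\int_Ir\,\mathbf 1\{r>\lambda/3\}\ge1/12$. Summing over the $M_T(\lambda)$ intervals proves (10). ∎

**The two-sided bound.** Let $T\to\infty$ in (10), multiply by $\gamma\lambda^{\gamma-1}$, and integrate over $\lambda$. This gives $\sum_j\lambda_j^\gamma\le12\cdot3^\gamma\int_0^\infty r^{1+\gamma}$.

For the other direction, (9) gives

$$
\big|\{t>0:r(t)>h\}\big|\le\frac{16}h\big(1+4N(h/16)\big). \tag{11}
$$

Let $r^*=\sup_{t\ge0}r(t)$. If there are no $\lambda_j$, then $r$ is nonincreasing and $r^*=r(0)$. Otherwise $\dot r\le\lambda_1r$, and Lemma C.2 gives $r\le16\lambda_1$ for $t\ge1/\lambda_1$. Thus $r^*\le\max(e\,r(0),16\lambda_1)$. Integrating (11) against $(1+\gamma)h^\gamma$ over $(0,r^*)$ proves the upper bound.

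**Part 1.** The function $r$ is Lipschitz, and its superlevel sets have finite measure by (11). Hence $r\to0$, and $|A_t|=(S^2-\varepsilon_t\varepsilon_t^T)^{1/2}\to S$ in norm. Proposition 4.2, applied from time $t$, gives $\ell_t^2\le2\sup_{\tau\ge t}u(\tau)\to0$. Therefore $A_t\to S$ on $V$.

**Part 2.** By (8) and (10), $N_T(\lambda)\ge N(\lambda)-1-12\int_0^Tr$. Let $\lambda\downarrow0$.

**Part 3.** Here $u$ is nonincreasing and $H_{(0,\infty)}\ge0$. Testing with $\sin(\pi\tau/t)$ on $(0,t)$ gives $2u(t)\le\pi^2/t^2$. ∎

## Appendix D. Proof of Theorem 5.2

### D.1 Counting eigenvalue crossings

For $\lambda>0$, put $\xi_T(-\lambda)=N(\lambda)-N_T(\lambda)$. Let $\xi_T(\lambda)$ be the number of eigenvalues of $A_T$ above $\lambda$, minus the same number for $A_0$. This spectral shift function is nonnegative and vanishes outside $[-\|S\|,\|S\|]$.

**Lemma D.1.** *We have $\int_0^T\mu_t\,dt=\xi_T(\lambda)\,d\lambda$. For $\lambda>0$, we also have $|\xi_T(\pm\lambda)-M_T(\lambda)|\le2$.*

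*Proof.* The first identity is the formula of Birman and Solomyak (1975), which we verify directly. Each nonzero eigenvalue of $A_t$ moves with velocity equal to its $\mu_t$-mass. Thus $\frac d{dt}\operatorname{tr}\Phi(A_t)=\int\Phi'\,d\mu_t$ for smooth $\Phi$ vanishing near zero. Integrating in time proves the identity away from zero.

Equation (6) also holds at $k=ih$, and gives $\int_0^Tg_t(ih)^2dt=O(1/h)$ as $h\downarrow0$. Since $ih\,g_t(ih)\to\mu_t(\{0\})$ boundedly, we get $\int_0^T\mu_t(\{0\})^2dt=0$. So there is no atom at zero.

Both $A_0^2$ and $A_T^2$ equal $S^2$ minus a positive rank-one operator. Their numbers of eigenvalues above $\lambda^2$ therefore differ by at most one, which means $|\xi_T(\lambda)-\xi_T(-\lambda)|\le1$. Now use (8). ∎

Set

$$
d=1/a,\qquad \kappa=\Lambda T^{-b},\qquad n=\kappa T,\qquad \zeta_T(s)=\xi_T(-\kappa s)/n .
$$

Then $1/b=1+d$ and $\kappa^{-d}=\Lambda^{-1-d}n$. Constants $C$ below never depend on $T$ or $j$. Define

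$$
Z(\tau,s)=\frac1\pi\int_0^\tau\sqrt{(v^{-2b}-s^2)_+}\,dv .
$$

A beta integral and the definition of $\Lambda$ give, for $s>0$,

$$
\lim_{T\to\infty}\frac{N(\kappa s)}n=\frac{\mathrm B(d/2,1/2)}{2\pi}\,s^{-d}=Z(\infty,s). \tag{12}
$$

Let $\sigma$ be the measure on $(0,\infty)$ with $\sigma((s,\infty))=Z(\infty,s)$.

### D.2 The limiting number of crossings

Assume $\log w_j=o(j)$. We prove that

$$
\zeta_T(s)\to Z(1,s)\qquad(s\ne0). \tag{13}
$$

**Step 1: compactness.** Since $r$ is bounded, (11) gives $|\{t>0:r(t)>h\}|\le Ch^{-1-d}$. Hence

$$
\int_0^Tr\le\int_0^\infty\min(T,Ch^{-1-d})\,dh\le Cn .
$$

By (8), (10) and Lemma D.1, for $T\ge1$,

$$
0\le\zeta_T(s)\le C\min(1,|s|^{-d}). \tag{14}
$$

Apply Helly's theorem to the monotone functions $M_T(\kappa s)/n$. Every sequence $T\to\infty$ has a subsequence along which $\zeta_T\to\zeta$ pointwise off zero, with $\zeta$ even. By (14), convergence also holds in $L_1(ds/(1+|s|))$. We work along this subsequence.

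By (8) and (12), both $\zeta$ and $Z(\infty,\cdot)-\zeta$ are nonincreasing on $(0,\infty)$. Thus $\zeta(s)=\nu((|s|,\infty))$ for a finite measure $0\le\nu\le\sigma$. For $\operatorname{Re}k>0$, define

$$
U(k)=\int\log\left|\frac{k+s}{k-s}\right|d\nu(s),\qquad \Gamma(k)=\operatorname{Re}k-U(k).
$$

These functions are continuous, because $\nu$ is finite and has a locally bounded density. For nonreal $k$, Fubini's theorem gives $U(k)=\operatorname{Re}\int\zeta(s)(k-s)^{-1}ds$.

For real $k$, the same formula holds as a principal value, since $|\zeta'(s)|\le Cs^{-d-1}$ for $s>0$. More precisely, for $0<\delta\le\frac12$,

$$
\left|U(k)-\int_{|s-k|>\delta k}\frac{\zeta(s)}{k-s}\,ds\right|\le C\delta k^{-d}. \tag{15}
$$

If $k\ge k_0>0$, then on this domain of integration

$$
|k-s|^{-1}\le C_{\delta,k_0}(1+|s|)^{-1}. \tag{16}
$$

In particular, $U$ is bounded on $[1,\infty)$, so $\Gamma(k)\to\infty$ as $k\to+\infty$.

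**Step 2: $\Gamma\ge0$.** For nonreal $k$, (7) and Lemma D.1 give

$$
\frac1n\log|f(\kappa k,T)|=-\operatorname{Re}k+\operatorname{Re}\int\frac{\zeta_T(s)}{k-s}\,ds. \tag{17}
$$

For fixed $k$, the right side tends to $-\Gamma(k)$.

On the other hand, $|g_0(\kappa k)|\le C_k/\kappa$, so (5) gives $\|f(\kappa k,\cdot)\|^2\le C_k\kappa^{-3}$. By (3), the same bound holds for $\|\ddot f\|^2$. Sobolev's inequality then gives $|f(\kappa k,T)|^2\le C_k\kappa^{-3}=e^{o(n)}$. Hence $\Gamma(k)\ge0$. By continuity, this also holds for real $k>0$.

**Step 3: eigenfunctions are small at $T$ where $\Gamma>0$.** We claim that for each $k_0>0$,

$$
\frac1n\log|\varphi(\lambda_j,T)|\le-\Gamma(\lambda_j/\kappa)+o(1),
\quad\text{uniformly over }\lambda_j\ge k_0\kappa. \tag{18}
$$

Put $k=\lambda_j/\kappa$. Taking the residue in (7) gives

$$
w_j|\varphi(\lambda_j,T)|=\lim_{h\downarrow0}\kappa h\,|f(\kappa(k+ih),T)| .
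$$

Apply (17) at $k+ih$. Since $N_T$ is nonincreasing, for $0<v<\delta k$ we have

$$
n\big(\zeta_T(k-v)-\zeta_T(k+v)\big)\le1+\#\{i\ne j:|\lambda_i-\lambda_j|\le\kappa v\}.
$$

Integrate this against $v/(v^2+h^2)$. The contribution of $|s-k|\le\delta k$ to $\log|f|$ is then at most $\frac12\log(1+\delta^2k^2/h^2)+\Sigma_j(\delta)$. Letting $h\downarrow0$ yields

$$
\log|\varphi(\lambda_j,T)|\le\log\frac{\delta\lambda_j}{w_j}+\Sigma_j(\delta)-nk+n\int_{|s-k|>\delta k}\frac{\zeta_T(s)}{k-s}\,ds .
$$

The indices in question satisfy $j\le Cn$. The first term is therefore at most $o(n)$, uniformly, and

$$
\limsup_T\max_{j\le Cn}\frac{\Sigma_j(\delta)}n\le C\limsup_j\frac{\Sigma_j(\delta)}j .
$$

By (16), replacing $\zeta_T$ by $\zeta$ changes the last integral by $o(1)$, uniformly in $k\ge k_0$. Now use (15) and let $\delta\downarrow0$. Separation gives (18).

**Step 4: $\nu=\sigma$ on $\{\Gamma>0\}$.** Let $K\subset[k_0,\infty)$ be a closed interval, possibly unbounded, on which $\Gamma\ge2\eta>0$. For large $T$, every $\lambda_j\in\kappa K$ satisfies $|\varphi(\lambda_j,T)|\le e^{-\eta n}$.

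Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Then

$$
y(t)=\varphi(\lambda_j,t)-\varphi(\lambda_j,T)\chi(T-t)
$$

lies in the domain of $H_{(0,T)}$, and $\|(H_{(0,T)}+\lambda_j^2)y\|\le Ce^{-\eta n}$. Also,

$$
\|y\|\ge\min_{0\le\lambda\le\lambda_1}\|\varphi(\lambda,\cdot)\|_{L_2(0,1)}>0 .
$$

So $H_{(0,T)}$ has an eigenvalue within $Ce^{-\eta n}$ of $-\lambda_j^2$.

These eigenvalues are distinct. Indeed, for a small fixed $\delta$, large $T$, and every $i\ne j$,

$$
|\lambda_i^2-\lambda_j^2|\ge\delta\lambda_j^2e^{-\Sigma_j(\delta)}\ge e^{-\eta n/2}. \tag{19}
$$

For compact $K$, counting them gives $\nu(K)\ge\sigma(K)$. Since $\nu\le\sigma$, the two measures agree on $\{\Gamma>0\}$.

**Step 5: identification of $\nu$.** Define $\nu_*$ by $\nu_*((s,\infty))=Z(1,s)$. This measure is finite because $b<1$. It satisfies $0\le\nu_*\le\sigma$, with $\nu_*=\sigma$ on $[1,\infty)$. Let $U_*$ and $\Gamma_*$ be the associated functions.

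For nonreal $k$, with the branch of the root asymptotic to $k$,

$$
\frac1\pi\int_{-R}^R\frac{\sqrt{R^2-s^2}}{k-s}\,ds=k-\sqrt{k^2-R^2}.
$$

Set $R=v^{-b}$, integrate over $v\in(0,1)$, and let $k$ approach the positive axis. This gives

$$
\Gamma_*(k)=\int_0^1\sqrt{(k^2-v^{-2b})_+}\,dv .
$$

Thus $\Gamma_*\ge0$, and $\Gamma_*>0$ exactly on $(1,\infty)$, where $\nu_*=\sigma$.

Put $\omega=\nu-\nu_*$. It has bounded support, since both measures equal $\sigma$ far out. We have $\omega\ge0$ on $\{\Gamma>0\}$ and $\omega\le0$ on $\{\Gamma_*>0\}$. Hence

$$
0\le\int(\Gamma-\Gamma_*)\,d\omega=-\iint\log\left|\frac{k+s}{k-s}\right|d\omega(k)\,d\omega(s).
$$

The double integral converges absolutely, because $U(k)+U_*(k)\le2k$. Its kernel has the expansion

$$
\log\left|\frac{k+s}{k-s}\right|=2\sum_{l\ge1\text{ odd}}\frac1l\,e^{-l|\log k-\log s|}.
$$

Each term is strictly positive definite, since $e^{-l|x|}$ has a strictly positive Fourier transform. Therefore $\omega=0$. All subsequential limits agree, which proves (13). In particular, Steps 3 and 4 hold as $T\to\infty$ with $\Gamma=\Gamma_*$.

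### D.3 Proof of (i)

For $0<s<1$, (12) and (13) give $N_T(\kappa s)/n\to Z(\infty,s)-Z(1,s)>0$. Thus $\liminf\ell_T/\kappa\ge1$.

For $s>1$, apply Step 4 to $K=[s,\infty)$. Let $J$ be the last index with $\lambda_J\ge s\kappa$, and define $\lambda>0$ by $\lambda^2=(\lambda_J^2+\lambda_{J+1}^2)/2$. By (19), all $J$ eigenvalues constructed in Step 4 lie below $-\lambda^2$.

Hence $M_T(\lambda)\ge J=N(\lambda)$, and (8) forces $N_T(\lambda)=0$. Since $\lambda/\kappa\to s$, we obtain $\limsup\ell_T/\kappa\le s$. Letting $s\downarrow1$ proves (i).

### D.4 Proof of (ii)

For large $T$, (i) gives $N_T(2\kappa)=0$. Apply Lemma C.2 to the flow restarted at $T$. Since $1/\kappa=o(T)$, it gives $r(2T)\le32\kappa$. Therefore $t^br(t)$ is bounded.

Let $\tilde\mu_\tau$ be the image of $\kappa^{-2}\mu_{\tau T}$ under $\lambda\mapsto\lambda/\kappa$. Denote its moments by $\tilde m_i(\tau)$. Its mass $\tilde u(\tau)=u(\tau T)/\kappa^2$ is at most $C\tau^{-2b}$.

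By Lemma D.1 and (13), the measure $\int_0^\tau\tilde\mu_v\,dv$ has density

$$
\tau^{1-b}\zeta_{\tau T}(-\tau^bs)\longrightarrow\tau^{1-b}Z(1,\tau^bs)=Z(\tau,s),
$$

and the convergence is bounded for each $\tau$. Consequently, against compactly supported continuous functions on $(0,\infty)\times\mathbb R$,

$$
\tilde\mu_\tau(ds)\,d\tau\longrightarrow\frac1\pi\sqrt{(\tau^{-2b}-s^2)_+}\,ds\,d\tau. \tag{20}
$$

The limiting semicircle has mass $u_*(\tau)=\tau^{-2b}/2$ and second moment $u_*^2/2$.

To pass to moments in (20), rewrite (4) as

$$
\tilde m_2=\frac{\tilde u^2}2+\frac{\tilde u''}{4n^2},\qquad
\tilde m_3=-\frac{(\tilde u^2)'}{2n}-\frac{\tilde u'''}{8n^3}. \tag{21}
$$

Fix a nonnegative $\phi\in C_c^\infty(0,\infty)$. Integration by parts gives $\int\phi\,\tilde m_3\to0$. By (i), there is $R$ such that $\tilde\mu_\tau$ is supported in $[-R,\infty)$ for all $\tau\in\operatorname{supp}\phi$ and large $T$. On that half-line, $|s|^3\le s^3+2R^3$. Hence $\iint\phi|s|^3\,d\tilde\mu_\tau\,d\tau$ is bounded.

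The zeroth and second moments therefore converge in (20). Using (21) once more, we get

$$
\int\phi\,\tilde u\to\int\phi\,u_*,\qquad \int\phi\,\tilde u^2\to\int\phi\,u_*^2 .
$$

Applying the first limit also to the test function $\phi u_*$ gives $\int\phi(\tilde u-u_*)^2\to0$.

Thus $\tau^b\sqrt{\tilde u(\tau)}\to1/\sqrt2$ in measure on $(0,1)$. These functions are uniformly bounded, so they converge in $L_2(0,1)$. Substituting $t=\tau T$ proves (ii).

### D.5 The converse

Assume (i) and (ii), and fix $0<\eta<1$. For large $j$, choose $T$ such that $\lambda_j=(1+\eta)\kappa$. Then $n\le Cj$. In this subsection, $C$ is independent of $\eta$, while $o(\cdot)$ terms may depend on it.

Let $y=\varphi(\lambda_j,\cdot)$. On $[1,T]$, put

$$
Q=\Lambda^2t^{-2b}-\lambda_j^2,\qquad \Omega^2=\max(Q,\eta^2\kappa^2),\qquad F=\dot y^2+\Omega^2y^2 .
$$

Since $\Omega$ is nonincreasing, (3) gives, almost everywhere,

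$$
\frac{\dot F}F\le\frac{|2u-\Lambda^2t^{-2b}|}\Omega+\frac{\Omega^2-Q}\Omega .
$$

We have $\Lambda^2t^{-2b}\le(1+4/\eta^2)\Omega^2$. By (ii), the first term therefore integrates to $o(T^{1-b})=o(n)$. The second term is at most $4\kappa$, and it vanishes outside an interval of length $C\eta T$. Since $F(1)\le C$, we obtain $|y|\le e^{C\eta n+o(n)}$ on $[0,T]$.

On $(T,\infty)$, the function $z=y-y(T)\chi(\cdot-T)$ belongs to the domain of $H_{(T,\infty)}$, and $\|(H_{(T,\infty)}+\lambda_j^2)z\|\le C|y(T)|$. By (i) and Proposition 4.2, for large $j$,

$$
H_{(T,\infty)}+\lambda_j^2\ge\lambda_j^2-\ell_T^2\ge\eta\kappa^2 .
$$

Hence $\|z\|\le C|y(T)|/(\eta\kappa^2)$. Combining the two intervals gives

$$
\frac1{2\lambda_jw_j}=\|y\|^2\le e^{C\eta j+o(j)}.
$$

Since $\eta$ is arbitrary and $w_j\le\|\varepsilon_0\|^2$, we conclude that $\log w_j=o(j)$. ∎

## Appendix E. Details of the examples

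**Separation.** Suppose $\lambda_j\sim Lj^{-a}$ and $\lambda_j-\lambda_{j+1}\ge c\lambda_j/j$. For $\delta\le\frac12$, only indices $i$ comparable to $j$ contribute to $\Sigma_j(\delta)$. They satisfy $|\lambda_i-\lambda_j|\ge c'|i-j|\lambda_j/j$. Thus

$$
\Sigma_j(\delta)\le2\sum_{l\ge1}\log_+\frac{\delta j}{c'l}\le\frac{2\delta j}{c'}.
$$

**The distance kernel.** The function $\int_0^1|x-y|e_j(y)\,dy$ has second derivative $2e_j$, and its first derivative vanishes at $0$. The compression of $|x-y|$ to $W$ therefore has eigenvectors $e_j$ and eigenvalues $-2/(\pi j)^2$. So $a=2$ and $L=2/\pi^2$.

Integration by parts gives $w_j=8c^2/(\pi j)^4$, and Theorem 5.2 yields the last row of the table. Condition (2) follows from $|q_0-p|\le\frac13$, $p\ge\frac23$, and $\int A_0(x,y)^2dy\le2\sum_j\lambda_j^2=\frac4{45}$.

For the frozen kernel, $\|q_t-p\|^2=\sum_jw_je^{-4t/(\pi j)^2}\asymp c^2t^{-3/2}$ as $t\to\infty$. The second row is part 3 of Theorem 5.1. For $A_0=0$, the space $V$ is one-dimensional, so the formula in Section 1 applies.

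**Random signs.** By the strong law of large numbers, the $j$-th negative sign occurs at an index $i_j\sim2j$. Thus $\lambda_j\sim(2j)^{-a}$ and $w_j\asymp j^{-4}$. The gaps are at least $i_j^{-a}-(i_j+1)^{-a}$, so the sequence is separated.
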